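\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{fullpage}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}

\title[Feature unlearning from a linear equation]{Feature Unlearning from a Linear Equation:\\ A Short Proof for Two-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A wide two-layer neural network can align with a teacher direction early in training and lose this alignment later. Imai, Nishiyama and Imaizumi proved such \emph{feature unlearning} for the singular limit of a planar differential equation, by means of Tikhonov's theorem. We give a short proof of their theorem and of its scaling law, under the same conditions, that uses no singular perturbation theory. Its basis is one identity: a normalized residual from the critical manifold solves a scalar linear equation, with positive damping and bounded forcing, in a half-strip that the trajectory never leaves. Two integrations then yield the theorem. The same identity shows that the conclusions hold for every fixed ratio of the two time scales, and hence for the original equation with no fast-slow ansatz.
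\end{abstract}

\maketitle

\section{Introduction}

\textbf{Background.}
Gradient-based training can turn the first-layer weights of a network toward the directions on which the target depends \citep{ba2022,damian2022}. This gain need not last. \citet{montanari2025} found regimes of large two-layer networks in which the acquired alignment fades over long times, a phenomenon called \emph{feature unlearning}.

\citet{imai2026} obtained a tractable model of it. For online stochastic gradient descent (SGD) with a single-index teacher, they reduced the infinite-width dynamics to an ordinary differential equation (ODE) for an alignment $R$ and a second-layer weight $a$. Their main theorem concerns the limit in which $R$ is infinitely faster than $a$. Under explicit conditions, it states that $R\to0$ and $a\to\infty$, while $Ra$ tends to a positive constant.

\textbf{Motivation.}
The proof in \citet{imai2026}, which is the only one we know, rests on Tikhonov's theorem in the form given by \citet{lobry1998}. It introduces a fast and a slow equation, verifies five hypotheses on compact pieces of the critical manifold, applies that theorem, enlarges the pieces to reach all times, and treats the slow equation by comparison. The passage to the limit is thus left to a general theorem, which gives no long-time information when the ratio of the two speeds is finite. We ask whether the structure of the ODE allows a direct argument.

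\textbf{Approach.}
The relevant branch of the critical manifold is a graph $a=h(R)$, with a pole at $R=0$. We work with the residual $u=1-a/h(R)$, which is smooth at $R=0$. It satisfies
\[
    \dot u=-Ku-\beta ,
\]
where $K$ is at least a constant times the speed ratio and $\beta$ is bounded and nonnegative. These bounds hold from the initial time onward, so the fast transient needs no separate analysis.

\textbf{Results and implications.}
We recover the feature unlearning theorem and the scaling law of \citet[Theorems 2 and 3]{imai2026} in full, including the existence of the singular limit. The only ODE theory we use is local existence, uniqueness and continuation of solutions. We also find that, in this model, unlearning does not require separated time scales.

\textbf{Key novelty and approach.}
This paper contributes the following.
\begin{itemize}
\item \emph{A direct proof}: an invariant half-strip and the linear equation for $u$ replace Tikhonov's theorem and the verification of its hypotheses.
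\item \emph{An explicit limit}: one separation of variables proves that the singular limit exists, identifies it, and shows that it diverges.
\item \emph{Removal of the ansatz}: a short additional argument, not needed for the main theorem, gives the same limits and leading constants at every finite speed ratio.
\end{itemize}

\subsection{Notation}
A prime is the derivative of a function of $R$, and a dot is the derivative in the time $t$ of Section \ref{sec:preparation}. We write $x\sim y$ when $x/y\to1$. The Hermite polynomials $H_k$ are normalized by $\mathbb E[H_k(z)^2]=k!$ for a standard Gaussian $z$. The letter $C$ denotes finite constants that depend neither on time nor on the speed ratio.

\section{Setup}

\subsection{ODE of macroscopic variables}
We recall the model of \citet{imai2026}. A student $m^{-1}\sum_{i=1}^m a_i\sigma(\langle\bm w_i,\bm x\rangle/\sqrt d)$ is trained on Gaussian inputs $\bm x\in\R^d$ to fit a teacher $\sigma_\star(\langle\bm w_\star,\bm x\rangle/\sqrt d)$. Write $\sigma=\sum_{k\ge1}c_kH_k$ and $\sigma_\star=\sum_{k\ge1}c_{\star,k}H_k$, and set
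\[
    S(R)=\sum_{k\ge1}s_kR^k,\quad T(R)=\sum_{k\ge1}q_kR^{2k},
    \qquad s_k:=k!\,c_{\star,k}c_k,\quad q_k:=k!\,c_k^2 .
\]
In the limit of large dimension, batch size and width, the alignment $R=\langle\bm w_\star,\bm w_i\rangle/d$ and the weight $a=a_i$ are common to all neurons, and they follow
\begin{equation}\label{eq:original}
\begin{aligned}
    \frac{dR}{d\tau}&=f(R,a):=\tfrac12a(1-R^2)\{2S'(R)-aT'(R)\},\\
    \frac{da}{d\tau}&=g(R,a):=S(R)-aT(R),
\end{aligned}
\end{equation}
starting from $(0,\bar a)$. The derivation of \eqref{eq:original} from SGD plays no role below, because the theorem is a statement about the following family of equations.

\begin{tcolorbox}[boxrule=0mm]
\textbf{Singularly perturbed system}: Fix $\Lambda_f,\Lambda_s>0$. For $\varepsilon>0$, let $(R^\varepsilon_{\tau_s},a^\varepsilon_{\tau_s})$ be the solution of
\begin{equation}\label{eq:singular}
    \varepsilon\frac{dR}{d\tau_s}=\frac{f(R,a)}{\Lambda_f},\qquad
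    \frac{da}{d\tau_s}=\frac{g(R,a)}{\Lambda_s}
\end{equation}
that starts from $(0,\bar a)$ at $\tau_s=0$.
\end{tcolorbox}

The choice $\varepsilon=\Lambda_s/\Lambda_f$ gives \eqref{eq:original} in the time $\tau_s=\Lambda_s\tau$. The fast-slow ansatz replaces this solution by
\[
    R^0_{\tau_s}:=\lim_{\varepsilon\to+0}R^\varepsilon_{\tau_s},\qquad
    a^0_{\tau_s}:=\lim_{\varepsilon\to+0}a^\varepsilon_{\tau_s}.
\]
The existence of these limits is part of what we prove.

\subsection{Conditions}
We use Assumptions 3--7 of \citet{imai2026}, leaving out the smoothness and growth requirements on $\sigma$ and $\sigma_\star$, which the ODE analysis does not need.

\begin{assumption}[Link and activation]\label{ass:coef}
The functions $\sigma$ and $\sigma_\star$ are square integrable for the standard Gaussian measure, $c_{\star,1}c_1>0$, and $c_{\star,k}c_k\ne0$ for some $k\ge2$.
\end{assumption}

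By Parseval's identity and the Cauchy--Schwarz inequality, $(q_k)$ and $(s_k)$ are absolutely summable. Hence $S$ and $T$ are analytic on $(-1,1)$, and $T'>0$ on $(0,1)$. The second condition concerns the lowest nonlinear terms.

\begin{assumption}[Lowest nonlinear degrees]\label{ass:degree}
Let $k_0:=\min\{k\ge2:s_k\ne0\}$ and $k_1:=\min\{k\ge2:q_k\ne0\}$. Either
\begin{itemize}
\item[(i)] $k_0+1>2k_1$, or
\item[(ii)] $k_0+1<2k_1$ and $s_{k_0}<0$.
\end{itemize}
\end{assumption}

The third condition selects the initial weight.

\begin{assumption}[Initial weight]\label{ass:init}
On $(0,1)$, let $h:=2S'/T'$ and $\alpha:=ST'-2S'T$. Let $R^\star$ be the infimum of the zeros of $h'\alpha$ in $(0,1)$, or $1$ if there are none. Then $\bar a>0$, and $\bar a=h(\bar R)$ for some $\bar R\in(0,R^\star)$.
\end{assumption}

\section{Preparation: Reduction to a linear equation}\label{sec:preparation}

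Put $t:=\tau_s/\Lambda_s$ and $\lambda:=\Lambda_s/(\varepsilon\Lambda_f)$. Then \eqref{eq:singular} reads $\dot R=\lambda f$, $\dot a=g$, and we denote its solution by $(R_t,a_t)$. The original ODE is the case $\lambda=1$, and the singular limit is $\lambda\to\infty$. Wherever $S'\ne0$, we define
\[
    p:=\frac{T'}{2S'},\qquad A:=(1-R^2)S',\qquad \beta:=pS-T=\frac{\alpha}{2S'},
    \qquad u:=1-a\,p(R).
\]
Since $p=1/h$, the \emph{residual} $u$ vanishes on the branch $a=h(R)$ of the critical manifold $\{f=0\}$. Its initial value is $u_0=1$.

\begin{tcolorbox}[boxrule=0mm]
\begin{proposition}[Residual equation]\label{prop:residual}
At every time with $S'(R_t)\ne0$,
\begin{align}
    \dot R&=\lambda aA(R)\,u,\qquad \dot a=a\beta(R)+S(R)\,u,\label{eq:Ra}\\
    \dot u&=-Ku-\beta(R),\qquad\text{where } K:=\lambda a^2A(R)p'(R)+T(R).\label{eq:u}
\end{align}
\end{proposition}
\end{tcolorbox}

The verification is in Appendix \ref{sec:proof}. We read \eqref{eq:u} as a linear equation for $u$ whose coefficients are evaluated along the trajectory. It is exact however far the trajectory is from the critical manifold.

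\section{Theoretical grounding}\label{sec:theory}

The results involve three constants, all positive under our assumptions:
\[
    \rho:=\frac{c_{\star,1}}{c_1},\qquad
    (\nu,b):=\begin{cases}
    \big(2k_1,\ (k_1-1)q_{k_1}\big)&\text{in case (i)},\\[2pt]
    \big(k_0+1,\ -(k_0-1)s_{k_0}/\rho\big)&\text{in case (ii)}.
    \end{cases}
\]

\subsection{Condition of feature unlearning}
We begin with the main theorem of \citet{imai2026}.

\begin{theorem}[Feature unlearning]\label{thm:main}
Let Assumptions \ref{ass:coef}--\ref{ass:init} hold. Then $R^0_{\tau_s}$ and $a^0_{\tau_s}$ exist and are positive for all $\tau_s>0$, and
\[
    R^0_{\tau_s}\to0,\qquad a^0_{\tau_s}\to\infty,\qquad
    R^0_{\tau_s}a^0_{\tau_s}\to\frac{c_{\star,1}}{c_1}\qquad(\tau_s\to\infty).
\]
\end{theorem}

\subsection{Scaling law of feature unlearning}
The same argument gives the rates.

\begin{theorem}[Scaling law]\label{thm:scaling}
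Let Assumptions \ref{ass:coef}--\ref{ass:init} hold. Then, as $\tau_s\to\infty$,
\[
    R^0_{\tau_s}\sim(\nu b\,\tau_s/\Lambda_s)^{-1/\nu},\qquad
    a^0_{\tau_s}\sim\rho\,(\nu b\,\tau_s/\Lambda_s)^{1/\nu}.
\]
\end{theorem}

The exponents $1/(2k_1)$ and $1/(k_0+1)$ are those of \citet{imai2026}, who state the law up to constant factors. Both theorems are proved in Appendix \ref{sec:proof}.

\subsection{Feature unlearning without scale separation}
The limit $\varepsilon\to+0$ can in fact be omitted.

\begin{theorem}[Arbitrary time scales]\label{thm:finite}
Let Assumptions \ref{ass:coef}--\ref{ass:init} hold, and fix any $\varepsilon>0$. Then $R^\varepsilon_{\tau_s}$ increases up to a finite time and decreases afterwards, and the conclusions of Theorems \ref{thm:main} and \ref{thm:scaling} hold with $(R^\varepsilon,a^\varepsilon)$ in place of $(R^0,a^0)$.
\end{theorem}

In particular, the solution of \eqref{eq:original} itself satisfies $R\sim(\nu b\tau)^{-1/\nu}$ and $a\sim\rho(\nu b\tau)^{1/\nu}$. For that equation, \citet{imai2026} observed these exponents numerically. The proof is in Appendix \ref{sec:proof_finite}.

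\section{Conclusion}
Feature unlearning in this model follows from two signs. The inequality $p'>0$ damps the residual, and the inequality $\beta>0$ then drives the second-layer weight to infinity. One linear equation turns these signs into a proof, both in the singular limit and at any finite speed ratio. All of our statements concern the macroscopic ODE. They do not determine how long a network of finite width follows it.

\appendix

\section{Related works}

\subsection{Feature unlearning and time scales in two-layer networks}
The closest work is \citet{imai2026}, which builds on \citet{montanari2025}. The model, the assumptions, Theorem \ref{thm:main} and the exponents in Theorem \ref{thm:scaling} come from \citet{imai2026}. So do the leading term of $\alpha$ and the reduced equation on the critical manifold, both of which we derive again below. The opposite regime, in which the second layer is the fast one, is studied by \citet{berthier2024} through matched asymptotic expansions and by \citet{gerbelot2026} through quantitative approximation bounds.

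\subsection{Singular perturbation theory and direct estimates}
Convergence of a fast-slow system to its reduced equation goes back to \citet{tikhonov1952}. The version of \citet{lobry1998} allows general perturbations of the vector field and is proved by nonstandard analysis. Bounding the distance to a critical manifold by a scalar differential inequality is a classical idea; see \citet[Theorem 4.1.2]{berglund2001} and \citet[Appendix A.3]{eilertsen2019}. Trapping regions are equally classical, and \citet{calder2011} use them to analyze a planar kinetic model for all values of its parameter. We borrow these two ideas but invoke no result from these works. What we add is the choice of residual and region, for which the inequality becomes the identity \eqref{eq:u} with coefficients of fixed sign along the whole trajectory.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:scaling}}\label{sec:proof}

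Assumptions \ref{ass:coef}--\ref{ass:init} are in force, and $I:=[0,\bar R]$. After checking the residual equation and the signs of its coefficients, we take two steps:
\begin{itemize}
\item[(1)] integrate the equation for $u$ inside an invariant half-strip;
\item[(2)] integrate the equation for $a$ by separating variables.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:residual}]
We have $f=aA(1-ap)$ and $g=a(pS-T)+S(1-ap)$, which is \eqref{eq:Ra}. Moreover $pg=pS-(1-u)T=\beta+Tu$. Substituting into $\dot u=-ap'\dot R-pg$ gives \eqref{eq:u}.
\end{proof}

\begin{lemma}[Signs]\label{lem:signs}
On $I$, the functions $S'$, $A$ and $p'$ are positive, with $p(0)=0$, $p'(0)=1/\rho$ and $p(\bar R)=1/\bar a$. On $(0,\bar R]$, the functions $S$ and $\beta$ are positive, and $\beta(R)\sim bR^\nu$ as $R\to+0$.
\end{lemma}

\begin{proof}
On $(0,\bar R]$, $h'$ has no zero, and $h(R)\sim\rho/R\to\infty$ as $R\to+0$. Hence $h'<0$ and $h\ge\bar a>0$ there, so $S'=hT'/2>0$ and $p'=-h'/h^2>0$. At the origin, $S=p=0$, $S'=s_1>0$ and $p'=q_1/s_1=1/\rho$. This proves all claims except those on $\beta$. For these, expand
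\[
    \alpha(R)=2\sum_{j,k\ge1}(k-j)\,s_jq_k\,R^{j+2k-1}.
\]
A nonzero term has $j\ge k_0$ or $k\ge k_1$. The unique term of lowest degree is therefore $(j,k)=(1,k_1)$ in case (i) and $(j,k)=(k_0,1)$ in case (ii). In both cases $\beta=\alpha/(2S')\sim bR^\nu$. Since $b>0$ and $\alpha$ has no zero in $(0,\bar R]$, $\beta$ is positive there.
\end{proof}

Set $M:=\max_IS$ and $\kappa:=\bar a^2\min_I(Ap')>0$. We now carry out step (1).

\begin{lemma}[Residual bound]\label{lem:residual}
For every $\lambda>0$, the solution exists for all $t>0$ and satisfies $0<R_t<\bar R$, $\bar a<a_t\le\bar a+Mt$, and
\begin{equation}\label{eq:bound}
    |u_t|\le e^{-\kappa\lambda t}+\int_0^te^{-\kappa\lambda(t-s)}\beta(R_s)\,ds
    \le e^{-\kappa\lambda t}+\frac C\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Since $u_0=1$, \eqref{eq:Ra} gives $\dot R>0$, and then $\dot a>0$, for small $t>0$. So the solution enters the half-strip $(0,\bar R)\times(\bar a,\infty)$. It has no first return to the boundary, because by \eqref{eq:Ra} and Lemma \ref{lem:signs}:
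\begin{itemize}
\item where $R=0$ and $a\ge\bar a$, we have $u=1$, so $\dot R>0$;
\item where $a=\bar a$ and $0<R\le\bar R$, we have $u\ge0$, so $\dot a>0$;
\item where $R=\bar R$ and $a>\bar a$, we have $u<0$, so $\dot R<0$.
\end{itemize}
In the half-strip, $\dot a=S-aT\le M$, so the solution is global. There we also have $K\ge\kappa\lambda$, and variation of constants in \eqref{eq:u} yields \eqref{eq:bound}.
\end{proof}

For step (2), note that $p:I\to[0,1/\bar a]$ is an increasing homeomorphism. For $x\ge\bar a$, define
\[
    \xi(x):=p^{-1}(1/x),\qquad G(x):=x\,\beta(\xi(x))=g(\xi(x),x),\qquad
    \Phi(x):=\int_{\bar a}^x\frac{dy}{G(y)} .
\]
The function $G$ is continuous and $0<G\le M$. Thus $\Phi$ is an increasing $C^1$ diffeomorphism from $[\bar a,\infty)$ onto $[0,\infty)$.

\begin{lemma}[Singular limit]\label{lem:limit}
For each $t>0$, as $\lambda\to\infty$, we have $a_t\to\hat a_t:=\Phi^{-1}(t)$ and $R_t\to\hat R_t:=\xi(\hat a_t)$.
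\end{lemma}

\begin{proof}
Since $\beta'/p'$ is bounded on $I$, the mean value theorem gives
\[
    a\,|\beta(R)-\beta(\xi(a))|\le Ca\,|p(R)-1/a|=C|u| .
\]
Hence $|\dot a-G(a)|\le C|u|$ by \eqref{eq:Ra}. Dividing by $G(a)$, integrating, and using Lemma \ref{lem:residual}, we get
\[
    |\Phi(a_t)-t|\le C\int_0^t\frac{|u_s|}{G(a_s)}\,ds
    \le\frac{C(1+t)}{\lambda\,\min_{[\bar a,\,\bar a+Mt]}G}\longrightarrow0 .
\]
So $a_t\to\hat a_t$. By \eqref{eq:bound}, $p(R_t)=(1-u_t)/a_t\to1/\hat a_t$, that is, $R_t\to\xi(\hat a_t)$.
\end{proof}

The two theorems can now be read off.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:limit}, $(R^0_{\tau_s},a^0_{\tau_s})=(\hat R_t,\hat a_t)$ with $t=\tau_s/\Lambda_s$, and both entries are positive. As $t\to\infty$, we have $\hat a_t=\Phi^{-1}(t)\to\infty$. Therefore $\hat R_t=p^{-1}(1/\hat a_t)\to0$, and $\hat R_t\hat a_t=\hat R_t/p(\hat R_t)\to1/p'(0)=\rho$.
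\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scaling}]
Since $d\hat a_t/dt=G(\hat a_t)=\hat a_t\beta(\hat R_t)$,
\[
    \frac{d}{dt}\,\hat a_t^{\,\nu}
    =\nu\,(\hat a_t\hat R_t)^\nu\,\frac{\beta(\hat R_t)}{\hat R_t^{\,\nu}}
    \longrightarrow\nu\rho^\nu b .
\]
Hence $\hat a_t^{\,\nu}\sim\nu\rho^\nu b\,t$, and $\hat R_t\sim\rho/\hat a_t$ gives the other rate.
\end{proof}

\section{Proof of Theorem \ref{thm:finite}}\label{sec:proof_finite}

Fix $\lambda>0$. Existence and positivity are in Lemma \ref{lem:residual}. All limits below are as $t\to\infty$.

\textbf{About the limits.}
By \eqref{eq:u}, $u_t\exp(\int_0^tK\,ds)$ is strictly decreasing. So $u$ changes sign at most once, from positive to negative, and the same is true of $\dot R=\lambda aAu$. Thus $R_t$ is eventually monotone and has a limit $R_\infty\in I$. Since $|\dot R|\ge\lambda\bar a(\min_IA)|u|$, it also follows that $\int_0^\infty|u|\,dt<\infty$.

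Suppose $R_\infty>0$. Integrating $\dot a\ge\bar a\beta(R)-M|u|$ gives $a\to\infty$. Then $u=1-ap(R)\to-\infty$, which contradicts integrability. So $R\to0$. As $R_t>0$, the sign change must occur, and after it we have $u<0$ and $a>1/p(R)\to\infty$. Finally, $\beta(R_t)\to0$, so the first inequality in \eqref{eq:bound} gives $u\to0$. Therefore $aR=(1-u)R/p(R)\to\rho$.

\textbf{About the rates.}
After the sign change, let $v:=-u/R^\nu>0$. By \eqref{eq:Ra} and \eqref{eq:u},
\[
    \dot v=\frac{\beta}{R^\nu}-\Big\{T+\lambda a^2A\Big(p'+\frac{\nu u}{aR}\Big)\Big\}\,v .
\]
The first term tends to $b$, and the expression in braces tends to $+\infty$. So eventually $\dot v\le2b-v$, and $v$ is bounded. By \eqref{eq:Ra},
\[
    \frac{d}{dt}\,a^\nu=\nu\,(aR)^\nu\Big(\frac{\beta}{R^\nu}-\frac{Sv}{a}\Big)
    \longrightarrow\nu\rho^\nu b .
\]
Hence $a_t\sim\rho(\nu bt)^{1/\nu}$ and $R_t\sim\rho/a_t\sim(\nu bt)^{-1/\nu}$. \qed

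\end{document}
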